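# Learning Bounded-Degree Quantum Hamiltonians on Unknown Graphs under Huber Contamination: Optimal Bias in Polynomial Time at Any Fixed Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a Hamiltonian on $p$ qubits from independent copies of $(1-\epsilon)\rho+\epsilon\xi$, where $\rho$ is its Gibbs state and $\xi$ is arbitrary. Each term acts on at most $k$ qubits, each qubit lies in at most $d$ terms, and the coefficients are bounded by $\beta$. The learner is not told which terms are present. Fix $k,d,\beta$, and let $\epsilon$ be below a threshold depending only on them. We give a polynomial-time quantum algorithm that recovers the entire coefficient vector to Euclidean error $O(\epsilon+\eta)$ from $\mathrm{poly}(p)\cdot\widetilde O(\eta^{-2})$ copies. The bias $O(\epsilon)$ is independent of $p$ and optimal up to a constant. No high-temperature condition, lattice geometry, commutativity or minimum interaction strength is assumed. The constants and the degree of the polynomial depend on $k,d,\beta$.

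## 1 Introduction

Recovering the interactions of a system from its equilibrium state is a basic inverse problem in statistics and physics. Real data rarely follow the model exactly, since some runs of an experiment fail. Huber's model describes this by drawing an $\epsilon$ fraction of the observations from an arbitrary source.

Prasad, Srinivasan, Balakrishnan and Ravikumar [1] studied Ising models in this setting. Under Dobrushin's high-temperature condition, they estimate each row of a bounded-degree interaction matrix with bias $O(\epsilon\sqrt{\log(1/\epsilon)})$, without knowing the graph. Their estimators use exhaustive search, and their appendix begins the study of lower temperatures. Their work raises a broad question. Can an efficient learner recover a whole unknown interaction network, at any temperature, with total error proportional to the contamination?

We answer this affirmatively for bounded-degree interactions and small $\epsilon$, including interactions that do not commute. There are three obstacles.

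- At low temperature, sums of local observables need not concentrate, and their model moments can be hard to compute.
- A quantum model has no conditional likelihood. Its statistics cannot be measured jointly, so there is no table of data from which to remove outliers.
- When the graph is unknown, outliers can correlate one qubit with all the others and mislead every local search at once.

**Contributions.** The following hold for fixed $k,d,\beta$.

- For small $\epsilon$, the Euclidean modulus of continuity of the whole parameter vector is $\Theta(\epsilon)$, uniformly in $p$ (Section 2).
- A nodewise estimator attains error $O(\epsilon)+h$ from $O_h(\log p)$ copies (Section 3). We use it as a starting point.
- Our main result is a polynomial-time estimator with Euclidean bias $O(\epsilon)$ for small $\epsilon$ (Section 4). It combines an operator-valued filter, which never needs the model moments, with a linear program that finds the graph.

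### 1.1 Related work

**Classical models.** Lindgren et al. [2] gave early results on robust learning of Ising models. Diakonikolas, Kane, Stewart and Sun [3] obtain Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time under Dobrushin's condition. They allow unbounded degree and the stronger total variation contamination, for which statistical query lower bounds indicate that error $O(\epsilon)$ is not efficiently attainable [4]. Under Huber contamination, error $O(\epsilon)$ is efficiently attainable for the mean of a spherical Gaussian [5].

**Quantum models.** Without contamination, Hamiltonian learning from Gibbs states was developed in [6–9], and structure learning is treated in [10, 11]. Volume-independent strong convexity of the log-partition function appears in [12]. It bounds relative entropy from below, whereas robustness needs a lower bound on trace distance. Arulandu, Diakonikolas, Kane and Li [13] robustly learn product mixed states, and point to thermal states as a motivating open case. We know of no published efficient estimator with dimension-free Euclidean bias for interacting, noncommuting Hamiltonians.

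**Ideas we borrow.** Filtering by second moments comes from [14], and its formulation through regret minimization from [15]. Gaussian smoothing of imaginary-time evolution comes from [16]. Identities of Stein type also underlie quantum score matching [17]. Lemma 3 is a version of the local faithfulness bounds in [6, 9]. Lemma 4 adapts the identifiability equation of Chen, Anshu and Nguyen [9]. The nodewise min–max design and the lower bound follow [1].

### 1.2 Problem setup and notation

Let $(P_a)_{a\in\mathcal P}$ be the non-identity Pauli strings of weight at most $k$. For $u\in\mathbb R^{\mathcal P}$, let $H_u=\sum_au_aP_a$, and let $u(i)$ be the subvector of terms acting on qubit $i$. The *degree* of $u$ is $\max_i\|u(i)\|_0$. Define
$$\Theta=\{\theta:\deg\theta\le d,\ \|\theta\|_\infty\le\beta\},\qquad \rho_\theta=e^{-H_\theta}/\operatorname{tr}e^{-H_\theta}.$$
The inverse temperature is absorbed into $\beta$. For an unknown $\theta^*\in\Theta$ and an arbitrary state $\xi$, we receive independent copies of
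$$\rho_\epsilon=(1-\epsilon)\rho^*+\epsilon\xi,\qquad\rho^*=\rho_{\theta^*}.\tag{1}$$
Diagonal states with terms $Z_iZ_{i'}$ give the contaminated Ising model of [1].

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$ for the operator, trace and Hilbert–Schmidt norms of a matrix. We also set
$$d_{\rm tr}(\rho,\rho')=\tfrac12\|\rho-\rho'\|_1,\qquad \|X\|_\tau^2=2^{-p}\operatorname{tr}X^\dagger X,\qquad \langle X,Y\rangle_\rho=\operatorname{tr}(\rho^{1/2}X^\dagger\rho^{1/2}Y).$$
Given a Hamiltonian $H$, put $LX=[H,X]$ and $X(t)=e^{\mathrm itL}X$. The constants $C,c>0$ may change from line to line. They depend only on $k,d,\beta$ and on any subscripts.

## 2 The modulus of continuity

The best possible bias under (1) is governed by
$$\operatorname{mod}(\epsilon)=\sup\{\|\theta-\theta'\|_2:\ \theta,\theta'\in\Theta,\ d_{\rm tr}(\rho_\theta,\rho_{\theta'})\le\epsilon\}.$$
The two models may have different graphs.

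**Theorem 1.** *There is $\epsilon_0=\epsilon_0(k,d,\beta)>0$ such that $\operatorname{mod}(\epsilon)\le C\epsilon$ for all $p$ and all $\epsilon\le\epsilon_0$.*

**Lemma 1.** *If $2\epsilon\le\beta$, then $\operatorname{mod}(\epsilon)\ge2\epsilon$. Moreover, whatever the number of copies, every estimator has error at least $\epsilon$ with probability at least $1/2$ on some instance of (1).*

Summing a nodewise bound would give only $O(\epsilon\sqrt p)$. Theorem 1 shows that, up to a constant, contamination can do no more harm to the entire network than to one edge.

## 3 A nodewise min–max estimator

Let $K=H_\vartheta$ with $\vartheta\in\Theta$, and let $B$ be a single-qubit Pauli. Using $K$ to define $L$ and the time evolution, put
$$U=(1+L^2)B,\qquad V=\tanh(L/2)U,\qquad \mathcal E_{K,B,t}(\omega)=[U(t),\omega]-\{V(t),\omega\}.$$
Taking entries in an eigenbasis of $K$ shows that $\mathcal E_{K,B,t}(\rho_\vartheta)=0$. This residual takes the place of the gradient of the conditional likelihood.

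Choose constants $w_0$ and $t_0$. From random single-qubit Pauli measurements, form estimates $\widehat\rho_S$ of all marginals on at most $2w_0$ qubits. For each qubit $i$, solve
$$\min_K\ \max_{B\text{ on }i,\ |t|\le t_0,\ S}\ \|\mathcal E_{K,B,t}(\widehat\rho_S)\|_1.\tag{2}$$
Here $K$ acts within a set of at most $w_0$ qubits containing $i$, and $S$ ranges over the supersets of that set of size at most $2w_0$. Let $\widehat\theta(i)=\vartheta(i)$ for the minimizer.

**Theorem 2.** *Fix $h>0$. Suppose we have $C_h\log(2p/\alpha)$ copies of a state within trace distance $\epsilon$ of $\rho_{\theta^*}$, where $\theta^*\in\Theta$. For suitable $w_0,t_0$, an approximate solution of (2) can be found in time $C_hp^{C_h}\log(2/\alpha)$ that satisfies, with probability at least $1-\alpha$,*
$$\|\widehat\theta(i)-\theta^*(i)\|_2\le C\epsilon+h\qquad\text{for all }i\in[p].$$

The errors in different rows may still add up. The next estimator prevents this.

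## 4 A filtered estimator with dimension-free bias

**Theorem 3.** *For every $k,d,\beta$ there are $\epsilon_0>0$, a constant $C$, and a quantum algorithm with the following property. Let $\theta^*\in\Theta$, $\epsilon\le\epsilon_0$ and $\eta,\alpha\in(0,1)$. From $Cp^C\eta^{-2}\log^2(2/(\eta\alpha))$ copies of (1), the algorithm returns $\widehat\theta\in\Theta$ such that*
$$\|\widehat\theta-\theta^*\|_2\le C(\epsilon+\eta)$$
*with probability at least $1-\alpha$. It runs in time polynomial in $p$, $1/\eta$ and $\log(1/\alpha)$. It is given neither $\epsilon$ nor the support of $\theta^*$.*

By Lemma 1, the bias is optimal up to the constant.

**Corollary 4.** *On the event in Theorem 3, the following hold.*

(a) *Select the terms with $|\widehat\theta_a|\ge\lambda/2$. The number of absent terms selected, plus the number of terms of size at least $\lambda$ missed, is at most $C(\epsilon+\eta)^2/\lambda^2$.*

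(b) *If $\beta$ is below a constant $\beta_c(k,d)$, then $d_{\rm tr}(\rho_{\widehat\theta},\rho^*)\le C(\epsilon+\eta)$.*

### 4.1 The algorithm

The algorithm uses constants $\delta,\ell_0,\ell,h$ and a finite set of times $\mathcal T$, all chosen in Appendix D. Put $D=2dk$ and $w=3D^{2\ell_0+1}$. Theorem 2 provides $\theta^0$ with $\|\theta^0-\theta^*\|_\infty\le h$.

One stage takes $\theta\in\Theta$ and a bound $r$ on the norm of $v=\theta-\theta^*$, and halves the bound. Within a stage, $L$ and time evolution refer to $H_\theta$. Distances refer to the graph in which two qubits are adjacent if they share a term of $\theta$. For sets of qubits $I,J$, let $\kappa(I,J)=(2D)^{-\operatorname{dist}(I,J)}$. Inside $\kappa$, any object stands for its support.

**Tests.** Let $B_x$ range over the $3p$ single-qubit Paulis, and define
$$\bar A_x=e^{-\delta^2L^2/2}B_x,\qquad A_x=e^{-L/2}\bar A_x=\rho_\theta^{1/2}\bar A_x\rho_\theta^{-1/2}.$$
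A *test* is a triple $j=(x,t,O_j)$, where $t\in\mathcal T$ and $O_j$ is a Pauli string of weight at most $2w$, possibly the identity. Its support consists of the qubits of $B_x$ and $O_j$, and $i\in j$ means that $i$ lies in this support. Set
$$A_j=A_x(t),\qquad \mathcal D_j(Y)=\mathrm i(YA_j-A_j^\dagger Y),\qquad Q_j=\mathcal D_j(O_j).$$
Since $A_j\rho_\theta=\rho_\theta A_j^\dagger$, we have
$$\operatorname{tr}(\rho_\theta\mathcal D_j(Y))=0\qquad\text{for every operator }Y.\tag{3}$$

**Step 1: filtering.** Let $\mathcal M$ be the set of real positive semidefinite matrices $M$, indexed by tests, for which there is a $p\times p$ matrix $N\succeq0$ with
$$\operatorname{tr}N\le1,\qquad\sum_{j\ni i,\ j'\ni i'}|M_{jj'}|\le N_{ii'}\quad\text{for all }i,i'.$$
Let $s$ be a large constant multiple of $1+r$. For $M\in\mathcal M$, define
$$Z_M=\sum_{j,j'}M_{jj'}Q_jQ_{j'},\qquad R=(I+Z_M/s^2)^{-1},$$
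$$F_j=\mathcal D_j(RO_jR),\qquad G_{jj'}=\mathcal D_j(RO_jQ_{j'}R).$$
Starting at $M=0$, run projected online gradient ascent on $\mathcal M$. The gain matrix in each round is an estimate, from fresh copies, of the symmetric part of $(\operatorname{Re}\operatorname{tr}\rho_\epsilon G_{jj'})_{jj'}$. Also estimate $\operatorname{tr}\rho_\epsilon F_j$ in each round, and let $g_j$ be the average over the rounds.

The operator $G_{jj'}$ equals $RQ_jQ_{j'}R$ up to commutators, yet by (3) it has mean zero under the model. It is therefore a filtered second moment whose model value has already been subtracted.

**Step 2: decoding.** Let $\Phi_j(u)=\operatorname{tr}(\rho_\epsilon\,\partial_uQ_j)$, where $\partial_u$ is the derivative in $\theta$ along $u$. Estimate each coefficient of this linear form to accuracy $h$, and call the result $\widehat\Phi_j$. We use the following objects.

- The weighted norm $e_x(u)=\sum_a\kappa(x,a)|u_a|$.
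- The set $\mathcal N_x(u)$. Take the qubit of $x$ and the supports of those terms of $u$ that are within distance $\ell_0$ of $x$. Then $\mathcal N_x(u)$ is the $\ell_0$-neighborhood of their union. If $\deg u\le4d$, it has at most $w$ elements.
- The set $\mathcal U_x$ of vectors of degree at most $2d$, supported on terms within distance $\ell$ of $x$, whose entries are multiples of $hr/\sqrt p$ in $[-r,r]$.
- The residual $\operatorname{res}_x(u,S)$, the maximum of $|g_j-\widehat\Phi_j(u)|$ over tests $j=(x,t,O)$ with $O$ supported in $S$.

Solve the following linear program. Its variables are numbers $q_i\ge0$ and probability distributions $\pi_x$ on $\mathcal U_x$. Minimize $\sum_iq_i$ subject to
$$\sum_x\mathbb E_{\pi_x}e_x(u)^2\le24dk\,r^2,\tag{4a}$$
$$\sum_x\pi_x\{u:i\in\mathcal N_x(u)\}\le w\quad\text{for every }i,\tag{4b}$$
$$\mathbb E_{\pi_x}\operatorname{res}_x(u,\mathcal N_x(u)\cup S)^2\le\sum_{i\in S}q_i.\tag{4c}$$
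Constraint (4c) is imposed for every $x$ and every $S$ of size at most $w$ containing the qubit of $x$. Constraint (4b) stops many local explanations from relying on the same corrupted qubit.

Next define
$$\varphi(\nu)=e^{-\nu^2/2}\,\frac{\sinh(\nu/2)}{\nu/2},\qquad \Sigma_{ab}=2^{-p}\operatorname{tr}(P_a\,\varphi(L)P_b).$$
For each $a\in\mathcal P$, choose $B_{x(a)}$ anticommuting with $P_a$. Put
$$\bar u_x=\mathbb E_{\pi_x}u,\qquad \widehat z_a=(\Sigma\bar u_{x(a)})_a,\qquad\widehat v=\Sigma^{-1}\widehat z.$$

**Step 3: pruning.** Project $\theta-\widehat v$ onto the box $\{z:\|z\|_\infty\le\beta,\ \|z-\theta^0\|_\infty\le h\}$. Keep a term only if it is among the $d$ largest in magnitude at each of its qubits, breaking ties in a fixed order. The result is the next iterate.

## 5 Discussion

Theorem 3 determines the bias up to a constant for small $\epsilon$, but it has limits. The constants $C$ and $1/\epsilon_0$ are very large, and we do not improve the explicit dependence on the degree in [1]. The number of copies is polynomial in $p$ and is not claimed to be optimal. The algorithm is quantum even when the model is classical. We do not treat adversaries who alter copies after inspecting them. At low temperature, our guarantee concerns the parameters and not the trace distance. It would be interesting to tolerate every $\epsilon<1/2$, and to make the exponent of $p$ independent of $\beta$.

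## A Useful Properties of Gibbs States

### A.1 Locality of time evolution

Fix a set of terms of degree at most $2d$, and use it to define distances and $\kappa$. A ball of radius $m$ contains at most $D^m$ qubits, so
$$\sum_{i':\ \operatorname{dist}(i,i')\ge m}\kappa(i,i')\le2^{1-m}.\tag{5}$$
In particular, the matrix $(\kappa(i,i'))$ has operator norm at most $2$.

**Lemma 2.** *Let $\theta,\theta'$ be supported on this set of terms, with entries bounded by $\beta$. Let $P,P'$ be any Pauli strings of weight at most $3k$.*

(a) $\|[P(t),P'(t')]\|\le Ce^{C|t-t'|}\kappa(P,P')^2$.

(b) *For every $a\in\mathcal P$, $\|\partial_aP(t)\|\le Ce^{C|t|}\kappa(P,a)^2$.*

(c) *Replacing $\theta$ by $\theta'$ changes $P(t)$ by at most $Ce^{C|t|}\sum_a\kappa(P,a)|\theta_a-\theta'_a|$. It changes both $P(t)$ and $\partial_aP(t)$ by at most $Ce^{C|t|}\|\theta-\theta'\|_\infty$.*

(d) *$P(t)$ is within $Ce^{C|t|}2^{-m}$ of an operator supported on the $m$-neighborhood of $P$.*

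*Proof.* The Lieb–Robinson bound [18] states that
$$\|[P(t),P']\|\le2\sum_{l\ge\operatorname{dist}(P,P')}\frac{(C|t|)^l}{l!}.$$
Multiplying the $l$th summand by $(2D)^{2l}\kappa(P,P')^2\ge1$ gives (a). Duhamel's formula
$$\partial_aP(t)=\mathrm i\int_0^t[P_a(t'),P(t)]\,dt'$$
then gives (b). Integrating (b) from $\theta$ to $\theta'$ gives the first claim of (c). The second follows from the first, (5) and Duhamel's formula. For (d), apply (c) with $\theta'$ retaining only the terms inside the neighborhood. ∎

We also apply Lemma 2 to operators $f(L)P=\int\widehat f(t)P(t)\,dt$ for which $\widehat f$ has Gaussian decay. Such decay absorbs the factor $e^{C|t|}$. This covers $e^{-\delta^2\nu^2/2}$, $e^{-\delta^2\nu^2/2-\nu/2}$ and $\varphi(\nu)=\int_{-1/2}^{1/2}e^{-\nu^2/2+y\nu}dy$, as well as their products with $\nu$.

### A.2 Local faithfulness

**Lemma 3.** *Let $\theta\in\Theta$ and $\rho=\rho_\theta$. Let $X$ be Hermitian, with $\|X\|,\|LX\|\le\Lambda$ and $\|X\|_\tau\ge3\zeta>0$. Suppose $X$ is within $\zeta$ in operator norm of an operator acting on $m$ qubits. Then $\operatorname{tr}\rho X^2$ and $\langle X,X\rangle_\rho$ are both at least $c_{\Lambda,\zeta,m}$.*

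*Proof.* Rescale so that $\Lambda=1$. Let $\bar\rho$ be the average of $P\rho P$ over the Pauli strings $P$ on those $m$ qubits. Its marginal there is maximally mixed, so
$$(\operatorname{tr}\bar\rho X^2)^{1/2}\ge\|X\|_\tau-2\zeta\ge\zeta.$$
The relative entropy of $P\rho P$ with respect to $\rho$ equals $\operatorname{tr}\rho(PH_\theta P-H_\theta)\le2d\beta m$. By convexity, the same bound holds for $\bar\rho$.

Put $q=\operatorname{tr}\rho X^2$. Data processing under the measurement $\{X^2,I-X^2\}$ gives
$$\zeta^2\log(1/q)-\log2\le2d\beta m,$$
which bounds $q$ from below.

In an energy eigenbasis, give the frequency $\nu=E_l-E_{l'}$ probability $|X_{ll'}|^2\rho_{l'}/q$. Then $q\,\mathbb E\nu=\operatorname{tr}(\rho X\,LX)\le1$. Jensen's inequality gives $\langle X,X\rangle_\rho=q\,\mathbb Ee^{-\nu/2}\ge qe^{-1/(2q)}$. ∎

## B Proofs of Results in Section 2

If $d_{\rm tr}(\rho,\rho')=t$, then
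$$\frac{\rho+(\rho'-\rho)_+}{1+t}=\frac{\rho'+(\rho-\rho')_+}{1+t}.\tag{6}$$
This state has the form (1) for both $\rho$ and $\rho'$, at every level $\epsilon\ge t/(1+t)$.

### B.1 Proof of Theorem 1

We use Theorem 3, whose proof does not rely on Theorem 1. Suppose $d_{\rm tr}(\rho_\theta,\rho_{\theta'})\le\epsilon\le\epsilon_0$, and run the algorithm on the state (6) with $\alpha=1/3$. With positive probability, its output is within $C(\epsilon+\eta)$ of both $\theta$ and $\theta'$. Now let $\eta\to0$. ∎

### B.2 Proof of Lemma 1

As in [1], compare $\theta=0$ with a model having a single coefficient $2\epsilon$. Their trace distance is $\frac12\tanh(2\epsilon)\le\epsilon$, so by (6) they can produce the same observations. No output is at distance less than $\epsilon$ from both. ∎

## C Proofs of Results in Section 3

### C.1 Proof of Theorem 2

Lemma 4 below gives a fixed integrable function $\widehat\Psi$ on $\mathbb R^2$ with the following property. For every candidate $K$, the operator $X=[K-H_{\theta^*},B]$ satisfies
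$$c\|X\|_\tau^2\le\iint|\widehat\Psi(t',t)|\,\big|\operatorname{tr}\big(X(t')^\dagger\mathcal E_{K,B,t}(\rho^*)\big)\big|\,dt'\,dt,\tag{7}$$
where $X(t')$ evolves under $H_{\theta^*}$.

The function $\psi(\mu)=\tanh(\mu/2)/\mu$ and its derivative are square integrable, so $\widehat\psi$ is integrable. The operators $U$ and $LU$ are bounded combinations of boundedly many Pauli strings of weight at most $3k$. Since $V=\psi(L)LU$, we get $\|U\|,\|V\|\le C$. Hence $\|\mathcal E_{K,B,t}(\omega)\|_1\le C\|\omega\|_1$.

Fix $\zeta\in(0,1)$. Choose $t_0$ so that $|\widehat\Psi|$ has integral at most $\zeta$ outside $[-t_0,t_0]^2$. Let $m\ge3$ be large in terms of $\zeta$ and $t_0$, and put $w_0=D^{m+1}$.

**Estimating the marginals.** A measurement in random Pauli bases gives an unbiased estimate, bounded by $3^{2w_0}$, of every Pauli expectation of weight at most $2w_0$. By Hoeffding's inequality, $C_\zeta\log(2p/\alpha)$ copies ensure that, with probability at least $1-\alpha$, $\|\widehat\rho_S-\rho^*_S\|_1\le2\epsilon+\zeta$ for all $S$.

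**A good candidate exists.** Let $K$ consist of the terms of $H_{\theta^*}$ inside the ball of radius $m$ about $i$. The two Hamiltonians give the same $U$ and $LU$. By Lemma 2(c) and the integrability of $\widehat\psi$, their versions of $U(t)$ and $V(t)$ differ by at most $\zeta$ for $|t|\le t_0$. Thus $\|\mathcal E_{K,B,t}(\rho^*)\|_1\le4\zeta$. Partial traces do not increase the trace norm, so the value of (2) is at most $C(\epsilon+\zeta)$.

**Every good candidate is accurate.** Let $K$ minimize (2) to within $\zeta$. Then $\|\mathcal E_{K,B,t}(\rho^*_S)\|_1\le C(\epsilon+\zeta)$ for all allowed $B,t,S$.

The operator $X$ is a combination of at most $2d$ Pauli strings of weight at most $k$. By Lemma 2(d), for $|t'|\le t_0$, the operator $X(t')$ is within $\zeta\|X\|_\tau$ of an operator on at most $w_0$ qubits. Take $S$ to contain these qubits. Then (7) gives
$$c\|X\|_\tau^2\le C(\epsilon+\zeta)\|X\|_\tau.$$
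The sum of $\|X\|_\tau^2$ over the three choices of $B$ equals $8\|\vartheta(i)-\theta^*(i)\|_2^2$. Taking $\zeta$ to be a small multiple of $\min(h,1)$ proves the error bound.

There are $p^{C_h}$ choices of supports in (2). For each, the objective involves matrices of bounded size and is Lipschitz in $\vartheta$ and $t$. A grid of bounded size therefore suffices. ∎

We now state and prove the lemma used above.

**Lemma 4.** *There is an integrable $\widehat\Psi$ for which (7) holds for all $\vartheta,\theta^*\in\Theta$.*

*Proof.* Write $H=H_{\theta^*}$, $L=[H,\cdot]$ and $\rho=\rho^*$. Decompose $X=\sum_\nu X_\nu$ with $[H,X_\nu]=\nu X_\nu$, and $B=\sum_\mu B_\mu$ with $[K,B_\mu]=\mu B_\mu$. Put $m_{\nu\mu}=\operatorname{tr}(\rho X_\nu^\dagger B_\mu)$. Using $[H,\rho]=0$ and $X_\nu^\dagger\rho=e^{-\nu}\rho X_\nu^\dagger$, we find
$$\operatorname{tr}(\rho X_\nu^\dagger[K-H,B_\mu])=(\mu-\nu)m_{\nu\mu},$$
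$$\operatorname{tr}\big(X(t')^\dagger\mathcal E_{K,B,t}(\rho)\big)=\sum_{\nu,\mu}e^{-\mathrm it'\nu+\mathrm it\mu}\,\frac{2(1+\mu^2)(1-e^{\mu-\nu})}{1+e^\mu}\,m_{\nu\mu}.$$
Let $b(y)=y/(e^y-1)$, and define
$$\Psi(\nu,\mu)=-\frac{e^{-\nu^2}(1+e^\mu)\,b(\mu-\nu)}{2(1+\mu^2)}=-\frac{e^{-\nu^2}\big(b(\mu-\nu)+e^\nu b(\nu-\mu)\big)}{2(1+\mu^2)}.$$
The function $b$ grows at most linearly, and $b',b''$ are bounded. So $\Psi$ and its derivatives of order at most two are square integrable. It follows that $\Psi(\nu,\mu)=\iint\widehat\Psi(t',t)e^{-\mathrm it'\nu+\mathrm it\mu}dt'dt$ with $\widehat\Psi$ integrable. The two identities give
$$\iint\widehat\Psi(t',t)\operatorname{tr}\big(X(t')^\dagger\mathcal E_{K,B,t}(\rho)\big)\,dt'\,dt=\operatorname{tr}\big(\rho\,(e^{-L^2}X)^\dagger X\big).$$

Assume $X\ne0$. The Hermitian operator $\mathrm iX$ acts on at most $D$ qubits and satisfies $\|X\|,\|LX\|\le C\|X\|_\tau$. Lemma 3, applied to $\mathrm iX/\|X\|_\tau$, gives $q:=\operatorname{tr}\rho X^\dagger X\ge c\|X\|_\tau^2$. By Jensen's inequality over the frequencies of $X$, the right side above is at least $q\exp(-\|LX\|^2/q)\ge c\|X\|_\tau^2$. ∎

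## D Proofs of Results in Section 4

Call a pair $(\theta,r)$ *valid* if $\theta\in\Theta$ and $v=\theta-\theta^*$ satisfies $\|v\|_2\le r$ and $\|v\|_\infty\le4h$. A star on an operator means that $H_{\theta^*}$ replaces $H_\theta$ in its definition.

Let $\kappa^*\ge\kappa$ be defined by the union of the terms of $\theta$ and $\theta^*$. Put $e_x^*=\sum_a\kappa^*(x,a)|v_a|$. On the support of $v$, the matrix $(\kappa^*(x,a))$ has row sums at most $4d$ and column sums at most $6k$, by (5). Hence
$$\sum_x(e_x^*)^2\le24dk\,r^2.\tag{8}$$
For $y\in\mathbb R_+^p$, write $y(j)=\sum_{i\in j}y_i$. Finally, let $\mu_j=\operatorname{tr}\rho^*Q_j$.

### D.1 Proof of Theorem 3

**One stage.** Let $(\theta,r)$ be valid, with $r\ge\eta$. Lemma 5 shows that, for any fixed $\gamma>0$, Step 1 achieves
$$|g_j-\mu_j|\le y(j)\ \text{ for all }j,\quad\text{for some }y\in\mathbb R_+^p\text{ with }\|y\|_2\le\gamma r,\tag{9}$$
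provided that $\epsilon(1+r)\le c_{\delta,\gamma}\,r$. Lemma 7 shows that (9) implies $\|\widehat v-v\|_2\le C\delta r$, with $C$ independent of $\delta$.

The box in Step 3 contains $\theta^*$. Projecting onto it does not increase the Euclidean error, and it leaves entrywise error at most $2h$. By Lemma 8, the pruned vector lies in $\Theta$, with Euclidean error at most $C\delta r$ and entrywise error at most $4h$.

We choose the constants in the following order.

1. Take $\delta$ so that this last $C\delta$ is at most $1/2$.
2. Take $\ell_0$ and $\mathcal T$ from Lemma 6.
3. Take $\gamma$, $\ell$ and $h$ from Lemma 7.
4. Take $\epsilon_0$ small enough for Lemmas 5 and 7, and for Theorem 2 (applied with $h/2$) to give entrywise error at most $h$.

There is then a constant $C_1$ such that a stage maps a valid pair with radius $r\ge\max(\eta,C_1\epsilon)$ to a valid pair with radius $r/2$.

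**Iteration.** Apply Step 3 to $\theta^0$. The result is valid with $r=2\beta\sqrt{dp}$. Run stages while $r\ge\eta$, and write $\theta_r$ for the iterate with radius $r$. Output the last iterate that is within $2r'$ of every earlier iterate $\theta_{r'}$.

Let $r_1$ be the first radius below $\max(\eta,C_1\epsilon)$. All iterates up to $\theta_{r_1}$ are valid, so $\theta_{r_1}$ satisfies this rule. The output is therefore within $2r_1$ of $\theta_{r_1}$, and within $3r_1$ of $\theta^*$.

**Cost.** There are $O(\log(2p/\eta))$ stages. We divide the failure probability $\alpha$ equally among their estimation steps and the initialization. The number of tests and the sizes of the sets $\mathcal U_x$ are polynomial in $p$, so (4) has polynomial size. It is always feasible, with $u=0$ and large $q$. Lemmas 5 and 9 give the stated number of copies and running time. ∎

We now state and prove these lemmas.

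### D.2 The filter

**Lemma 5.** *Fix $\delta,\mathcal T,w,\gamma$. There is a constant $c>0$, depending also on these, with the following property. Suppose $(\theta,r)$ is valid, $r\ge\eta$ and $\epsilon(1+r)\le cr$. Then, for a suitable $s$, Step 1 with $\mathrm{poly}(p)\,\eta^{-2}\log(2/\alpha')$ rounds satisfies (9) with probability at least $1-\alpha'$.*

*Proof.* In this proof, constants may depend on $\delta,\mathcal T,w$. Let $s\ge1$. Fix $M\in\mathcal M$, which defines $R$, and let $M'\in\mathcal M$ be arbitrary.

For a state $\omega$ and a family of operators $Y=(Y_j)$, define the seminorm
$$|Y|_\omega^2=\sum_{j,j'}M'_{jj'}\operatorname{tr}(\omega Y_j^\dagger Y_{j'}).$$
The associated sesquilinear form is positive semidefinite, so it obeys Cauchy–Schwarz. If $N'$ witnesses $M'\in\mathcal M$, then
$$\sum_{j,j'}|M'_{jj'}|\,\kappa^*(j,j')\le\operatorname{tr}(N'\kappa^*)\le2.\tag{10}$$
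If $\|Y_j\|\le y(j)$ for all $j$, then also
$$|Y|_\omega^2\le\Big\|\sum_{j,j'}M'_{jj'}Y_j^\dagger Y_{j'}\Big\|\le y^\top N'y\le\|y\|_2^2.\tag{11}$$

Call a real vector $\chi=(\chi_j)$ *admissible* if its load $\big(\sum_{j\ni i}|\chi_j|\big)_{i\in[p]}$ has Euclidean norm at most $1$. In that case $\chi\chi^\top\in\mathcal M$ and $\sum_j|\chi_j|\,y(j)\le\|y\|_2$. Write
$$F_\chi=\sum_j\chi_jF_j,\qquad G(M')=\sum_{j,j'}M'_{jj'}G_{jj'}.$$

**Commutators with the filter.** Let $Y$ be one of $O_j,A_j,A_j^\dagger,Q_j$. Each $O_j$ is a product of boundedly many single-qubit Paulis, so Lemma 2(a) gives
$$\|[Q_{j'},Y]\|\le C\kappa^*(j,j').\tag{12}$$
Let $N$ witness $M\in\mathcal M$, and let $z_i$ be the norm of the $i$th column of $N^{1/2}\kappa^*$. Then $\|z\|_2\le2$.

Let $\mathbf S$ be the column of operators with entries $\sum_{j'}(M^{1/2})_{lj'}Q_{j'}$. Then $Z_M=\mathbf S^\dagger\mathbf S$ and $\|\mathbf SR\|\le s/2$. Apply the middle inequality of (11) to $M$, with $y=C\sum_{i\in j}\kappa^*(\cdot,i)$. By (12), the entrywise commutator satisfies $\|[\mathbf S,Y]\|\le Cz(j)$, and so does $[\mathbf S,Y^\dagger]$. Since
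$$[Y,R]=s^{-2}R\big(\mathbf S^\dagger[\mathbf S,Y]+[\mathbf S^\dagger,Y]\mathbf S\big)R,$$
we obtain
$$\|[Y,R]\|\le Cz(j)/s.\tag{13}$$

**Bounding the contribution of the outliers.** Moving $A_j$ and $A_j^\dagger$ inward gives
$$F_j=RQ_jR+\mathrm i\big(RO_j[R,A_j]+[R,A_j^\dagger]O_jR\big),$$
$$\begin{aligned}G_{jj'}=RQ_jQ_{j'}R&+\mathrm i\big(RO_j[Q_{j'},A_j]R+R[O_j,Q_{j'}][R,A_j]\big)\\&+\mathrm i\big(RQ_{j'}O_j[R,A_j]+[R,A_j^\dagger]O_jQ_{j'}R\big).\end{aligned}$$
Let $m(M')=\operatorname{tr}(\xi RZ_{M'}R)=|QR|_\xi^2$. Sum the second identity against $M'$ and take its expectation under $\xi$. The first bracket contributes at most $C$, by (10) and (12). The second contributes at most $C\sqrt{m(M')}$, by Cauchy–Schwarz, (11) and (13). Hence
$$\tfrac12m(M')-C\le\operatorname{Re}\operatorname{tr}(\xi G(M'))\le2m(M')+C.\tag{14}$$
For admissible $\chi$, the first identity and (13) give
$$|\operatorname{tr}\xi F_\chi|\le\sqrt{m(\chi\chi^\top)}+C.\tag{15}$$
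For the matrix defining the filter, we also have $m(M)\le s^2/4$.

**Bounding the contribution of the Gibbs state.** Let $\Delta_j=A_j-A_j^*$ for $j=(x,t,O_j)$. By Lemma 2(c), $\|\Delta_j\|\le Ce_x^*$. Identity (3) at $\theta^*$ gives
$$\operatorname{tr}(\rho^*\mathcal D_j(Y))=\mathrm i\operatorname{tr}\big(\rho^*(Y\Delta_j-\Delta_j^\dagger Y)\big).\tag{16}$$
Applying (3) at $\theta^*$ to $O_jQ_{j'}^*$ also gives
$$|\operatorname{tr}\rho^*Q_j^*Q_{j'}^*|\le\|[Q_{j'}^*,A_j^*]\|\le C\kappa^*(j,j').$$
So $|Q^*|_{\rho^*}\le C$ by (10), and $|Q-Q^*|_{\rho^*}\le Cr$ by (8) and (11). Writing $Q_jR=RQ_j+[Q_j,R]$ and using (13), we get
$$|Q|_{\rho^*}\le C(1+r),\qquad|QR|_{\rho^*}\le C(1+r).\tag{17}$$

Take $Y=RO_jQ_{j'}R$ in (16). The two products that appear are
$$Y\Delta_j=(Q_{j'}R)^\dagger(O_jR\Delta_j)+R[O_j,Q_{j'}]R\Delta_j,\qquad \Delta_j^\dagger Y=(O_jR\Delta_j)^\dagger(Q_{j'}R).$$
Cauchy–Schwarz, together with (8), (10)–(12) and (17), gives
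$$|\operatorname{tr}\rho^*G(M')|\le Cr(1+r).\tag{18}$$

Next, $(I-R)^2\preceq Z_M/s^2$. So (17) with $M'=M$ gives $\|(I-R)(\rho^*)^{1/2}\|_{\rm HS}\le C(1+r)/s$. The Hermitian operator
$$Y=RO_jR-O_j=RO_j(R-I)+[R,O_j]+O_j(R-I)$$
therefore satisfies $\|Y(\rho^*)^{1/2}\|_{\rm HS}\le C(1+r)/s$. Apply (16) to this $Y$ and to $RO_jR$. For admissible $\chi$, we obtain
$$|\operatorname{tr}\rho^*F_\chi-\langle\chi,\mu\rangle|\le Cr(1+r)/s,\qquad|\operatorname{tr}\rho^*F_\chi|\le Cr.\tag{19}$$

**Averaging over the rounds.** In round $n\le n_0$, let $M_n$ be the iterate, $\Gamma_n$ the exact gain matrix, and $f_n=(\operatorname{tr}\rho_\epsilon F_j)_j$. By Lemma 9, their estimates are bounded by $\mathrm{poly}(p)$, and their conditional bias can be made smaller than $\eta/\mathrm{poly}(p)$.

Every $M'\in\mathcal M$ has Frobenius norm at most $\operatorname{tr}M'\le1$. If the estimated gains have Frobenius norm at most $b$, online gradient ascent with step $1/(b\sqrt{n_0})$ has regret $O(b\sqrt{n_0})$ [20]. Each projection is a semidefinite program, which can be solved to exponentially small error in polynomial time.

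Fix a small constant $\gamma'\le1$. By the regret bound and Azuma's inequality, the stated number of rounds ensures that, with probability at least $1-\alpha'$, every admissible $\chi$ satisfies
$$\frac1{n_0}\sum_n\langle\chi\chi^\top-M_n,\Gamma_n\rangle\le r,\qquad\Big|\Big\langle\chi,\ g-\frac1{n_0}\sum_nf_n\Big\rangle\Big|\le\gamma'r.$$
By (14) and (18),
$$\langle M_n,\Gamma_n\rangle\le Cr(1+r)+C\epsilon s^2,\qquad \langle\chi\chi^\top,\Gamma_n\rangle\ge\tfrac\epsilon2\,m_n(\chi\chi^\top)-C\epsilon-Cr(1+r).$$
The average $\bar m$ of $m_n(\chi\chi^\top)$ therefore satisfies $\epsilon\bar m\le Cr(1+r)+C\epsilon s^2$. Combining this with (15) and (19) gives
$$|\langle\chi,g-\mu\rangle|\le C\Big(\frac{r(1+r)}s+\epsilon r+\sqrt{\epsilon r(1+r)}+\epsilon s\Big)+\gamma'r.$$
Take $s=(1+r)/\gamma'$, and suppose $\epsilon(1+r)\le\gamma'^2r$. The right side is then at most $C\gamma'r$.

**Assigning the errors to qubits.** Scan the tests in decreasing order of $|g_j-\mu_j|$. Select a test if its support is disjoint from those already selected. Set $y_i=|g_j-\mu_j|$ if $i$ lies in a selected test $j$, and $y_i=0$ otherwise. Every test meets a selected test whose error is at least as large, so $|g_j-\mu_j|\le y(j)$ for all $j$.

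Let $\chi$ equal $g-\mu$ on the selected tests and zero elsewhere. Its load is $y$, so
$$\|y\|_2^2\le(2w+1)\langle\chi,g-\mu\rangle\le C\gamma'r\|y\|_2.$$
Choosing $\gamma'$ small enough proves (9). ∎

### D.3 The decoder

Put $W(u)=\varphi(L)H_u$ and $X_x(u)=\mathrm i[\bar A_x,W(u)]$. We first show that boundedly many tests control $X_x(u)$.

**Lemma 6.** *For every $\delta\in(0,1]$ there are $\ell_0$, a finite set $\mathcal T$, and $C_\delta$ such that the following holds for all $h$ and $\epsilon$. If $(\theta,r)$ is valid and $\deg u\le4d$, then*
$$\|X_x(u)\|_\tau\le\delta\,e_x(u)+C_\delta\Big(\max_j|\Phi_j(u)|+(\epsilon+h)\|u\|_1\Big).$$
*The maximum is over the tests $(x,t,O)$ with $t\in\mathcal T$ and $O$ supported in $\mathcal N_x(u)$.*

*Proof.* Write $X=X_x(u)$. Since $L$ is a derivation, Lemma 2(a) gives $\|X\|,\|LX\|\le C_\delta e_x(u)$. We may therefore assume $e_x(u)>0$, and rescale so that $e_x(u)=1$. Then $\|u\|_1\ge1$.

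It suffices to find $\gamma_0\in(0,1]$, depending only on $\delta$, such that $\|X\|_\tau\le\delta$ whenever the bracket in the statement is at most $\gamma_0$. If the bracket is larger, the claim follows from $\|X\|\le C_\delta$. So suppose that the bracket is at most $\gamma_0$ and that $\|X\|_\tau>\delta$.

**Approximations.** Define
$$\Lambda_t=\mathrm i\big(\partial_uA_x(t)\,\rho_\epsilon-\rho_\epsilon\,\partial_uA_x(t)^\dagger\big),$$
so that $\Phi_{(x,t,O)}(u)=\operatorname{tr}O\Lambda_t$. Define $\Lambda_t^*$ in the same way, using $\theta^*$ and $\rho^*$. A time derivative of $A_x(t)$ can be placed on its Gaussian kernel. So Lemma 2(b) gives
$$\|\Lambda_t\|_1+\|\tfrac d{dt}\Lambda_t\|_1\le C_\delta e^{C|t|}.\tag{20}$$
By Lemma 2(c) and $(\epsilon+h)\|u\|_1\le\gamma_0$,
$$\|X(t)-X^*(t)\|+\|LX-L^*X^*\|+\|\Lambda_t-\Lambda_t^*\|_1\le C_\delta e^{C|t|}\gamma_0.\tag{21}$$

Let $\mathcal N^m$ be the set $\mathcal N_x(u)$ with $m$ in place of $\ell_0$. It has at most $3D^{2m+1}$ elements. We claim that
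$$X(t)\text{ is within }C_\delta e^{C|t|}2^{-m/2}\text{ of an operator supported on }\mathcal N^m.\tag{22}$$
To see this, expand $X(t)$ over the terms $a$ of $u$. If $\kappa(x,a)^2\le2^{-m}$, drop the term, using Lemma 2(a). Otherwise $a$ is within distance $m$ of $x$, and we truncate both factors of the commutator, using Lemma 2(d). In either case the error is at most $C_\delta e^{C|t|}|u_a|$ times
$$\min\{\kappa(x,a)^2,2^{-m}\}\le\kappa(x,a)\,2^{-m/2}.$$
Summing over $a$ proves (22).

**A lower bound.** Take $\gamma_0$ small. By (21) and (22), we have $\|X^*\|,\|L^*X^*\|\le C_\delta$ and $\|X^*\|_\tau\ge\delta/2$. Moreover, $X^*$ is within $\delta/6$ of an operator on at most $C_\delta$ qubits. Lemma 3 gives
$$\langle X^*,X^*\rangle_{\rho^*}\ge c_1>0,$$
where $c_1$ depends on $\delta$ but not on $\gamma_0$, $\ell_0$ or $\mathcal T$.

**An upper bound.** Put $\widetilde H=\int_{-1/2}^{1/2}e^{yL^*}H_u\,dy$. At $\theta^*$, Duhamel's formula gives
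$$\partial_u\rho=-(\rho^*)^{1/2}\widetilde H(\rho^*)^{1/2}+\operatorname{tr}(\rho^*H_u)\,\rho^*.$$
Differentiate (3) at $\theta^*$, holding a Hermitian operator $Y$ fixed. Since $A_x^*(t)(\rho^*)^{1/2}=(\rho^*)^{1/2}\bar A_x^*(t)$, the result is
$$\operatorname{tr}(Y\Lambda_t^*)=\big\langle Y,\ \mathrm i[\bar A_x^*(t),\widetilde H]\big\rangle_{\rho^*}.$$
Substitute $Y=X^*(t)$ and average over a standard Gaussian $t$. The inner product is invariant under time evolution, and $\mathbb E\,e^{-\mathrm itL^*}\widetilde H=\varphi(L^*)H_u$. Therefore
$$\langle X^*,X^*\rangle_{\rho^*}=\mathbb E\operatorname{tr}\big(X^*(t)\Lambda_t^*\big).$$

The integrand is at most $C_\delta e^{C|t|}$. We make four successive replacements.

1. Restrict to $|t|\le t_1$, with $t_1$ large enough that the cost is at most $c_1/4$.
2. Remove the stars. By (21), this costs at most $C_\delta\gamma_0$.
3. Replace $X(t)$ by its approximation (22), with $m=\ell_0$ large enough that the cost is at most $c_1/4$.
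4. In $\Lambda_t$, round $t$ to a finite grid $\mathcal T$. By (20), a fine enough grid costs at most $c_1/4$.

Expand the approximation of $X(t)$ in the at most $4^w$ Pauli strings on $\mathcal N_x(u)$. What remains is at most $C_\delta\max_j|\Phi_j(u)|\le C_\delta\gamma_0$. We conclude that $c_1\le\frac34c_1+C_\delta\gamma_0$, which is false for small $\gamma_0$. ∎

**Lemma 7.** *For every $\delta\in(0,1]$, with $\ell_0,\mathcal T$ as in Lemma 6, there are $\gamma,\ell,h,\epsilon_1>0$ with the following property. Suppose $(\theta,r)$ is valid, $\epsilon\le\epsilon_1$, (9) holds, and the coefficients of each $\widehat\Phi_j$ are accurate to $h$. Then $\|\widehat v-v\|_2\le C\delta r$, with $C$ independent of $\delta$.*

*Proof.* We choose $\gamma$, then $\ell$, then $h$ and $\epsilon_1$.

**The true explanation has small residuals.** Let $u_x^\circ\in\mathcal U_x$ be the restriction of $v$ to the terms within distance $\ell$ of $x$, rounded toward zero. Then $e_x(u_x^\circ)\le e_x^*$. Every vector $u$ supported on such terms satisfies $\|u\|_1\le(2D)^\ell e_x(u)$.

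Let $j=(x,t,O)$. By (3) at $\theta^*$,
$$\mu_j=\int_0^1\operatorname{tr}\big(\rho^*\,\partial_vQ_j\big|_{\theta^*+\lambda v}\big)\,d\lambda.$$
By Lemma 2(b,c), moving the base point of $\partial_aQ_j$ to $\theta$ changes it by at most
$$C_\delta\min\{\kappa^*(x,a)^2,h\}\le C_\delta\sqrt h\,\kappa^*(x,a).$$
Next drop the distant terms of $v$ and round the others, using Lemma 2(b) for the graph of $\theta$. Finally replace $\rho^*$ by $\rho_\epsilon$, and $\Phi$ by $\widehat\Phi$. Altogether,
$$|\mu_j-\widehat\Phi_j(u_x^\circ)|\le C_\delta\big(\sqrt h+2^{-\ell}+\epsilon+h(2D)^\ell\big)e_x^*+C_\delta\,hr/\sqrt p.$$
The right side depends only on the qubit of $x$. By (8), suitable $\ell,h,\epsilon_1$ make its Euclidean norm over the qubits at most $\gamma r$. Add it to the vector $y$ in (9). We obtain $\|y\|_2\le2\gamma r$ and
$$\operatorname{res}_x(u_x^\circ,S)^2\le2w\sum_{i\in S}y_i^2\tag{23}$$
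whenever $|S|\le2w$ and $S$ contains the qubit of $x$.

**The linear program has a small optimum.** Put $S_x=\mathcal N_x(u_x^\circ)$. In the union graph of $\theta$ and $\theta^*$, this set lies within distance $2\ell_0+1$ of $x$. So each qubit belongs to at most $w$ of the sets $S_x$. The point masses at $u_x^\circ$ thus satisfy (4b), and they satisfy (4a) by (8). By (23), they satisfy (4c) with
$$q_i=2w\Big(y_i^2+\sum_{x\text{ on }i}\ \sum_{i'\in S_x}y_{i'}^2\Big).$$
Hence the optimum is at most $4w^2\|y\|_2^2$.

**Every optimal solution is accurate.** Let $(\pi,q)$ be optimal. Applying (4c) with $S=S_x$ gives
$$\sum_x\mathbb E_{\pi_x}\operatorname{res}_x(u,\mathcal N_x(u)\cup S_x)^2\le w\sum_iq_i\le4w^3\|y\|_2^2.$$
Combining (23) with (4b) gives
$$\sum_x\mathbb E_{\pi_x}\operatorname{res}_x(u_x^\circ,\mathcal N_x(u)\cup S_x)^2\le4w^2\|y\|_2^2.$$
We have $\mathcal N_x(u-u_x^\circ)\subseteq\mathcal N_x(u)\cup S_x$. So the sum of these two residuals bounds $|\widehat\Phi_j(u-u_x^\circ)|$ for every test required by Lemma 6. That lemma, with (4a) and (8), gives
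$$\Big(\sum_x\mathbb E_{\pi_x}\|X_x(u-u_x^\circ)\|_\tau^2\Big)^{1/2}\le C\delta r+C_\delta\big(\gamma+(\epsilon+h)(2D)^\ell\big)r.$$
Choosing $\gamma$, $h$ and $\epsilon_1$ small enough makes this at most $C\delta r$.

**Removing the smoothing.** We have $\bar A_x-B_x=\mathbb E\int_0^t\mathrm i(LB_x)(t')\,dt'$, where $t$ is a centered Gaussian of variance $\delta^2$. The operator $LB_x$ is a combination of at most $d$ Pauli strings supported within distance one of $x$. So Lemma 2(a) gives
$$\|[\bar A_x-B_x,W(u)]\|\le C\delta\,e_x(u),$$
with $C$ independent of $\delta$. It also gives
$$\|[B_x,W(u_x^\circ-v)]\|\le C2^{-\ell}e_x^*+Chr/\sqrt p.$$
We may assume $2^{-\ell},h\le\delta$. By convexity,
$$\sum_x\|[B_x,W(\bar u_x-v)]\|_\tau^2\le C\delta^2r^2.$$
For Hermitian $Y$, the quantity $\|[B_x,Y]\|_\tau^2$ is four times the sum of the squared coefficients of $Y$ on the strings anticommuting with $B_x$. The coefficient of $P_a$ in $W(u)$ is $(\Sigma u)_a$. Therefore $\|\widehat z-\Sigma v\|_2\le C\delta r$.

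**Inverting $\Sigma$.** Consider the matrix of $L$ from Pauli strings of weight at most $k$ to those of weight at most $2k$. It has at most $2dk$ nonzero entries in each row and column, each of size at most $2\beta$. So $\|LH_u\|_\tau\le C\|u\|_2$ for every $u\in\mathbb R^{\mathcal P}$, whatever its degree.

The map $L$ is self-adjoint for the trace inner product, and $\varphi(\nu)\ge e^{-\nu^2/2}$. For a unit vector $u$, Jensen's inequality gives
$$u^\top\Sigma u\ge\exp(-\|LH_u\|_\tau^2/2)\ge c.$$
Hence $\|\widehat v-v\|_2\le C\delta r$. Since $\|\bar u_x\|_1\le C_\ell\,r$, computing the entries of $\Sigma$ to inverse-polynomial accuracy changes $\widehat v$ by at most a further $\delta r$. ∎

### D.4 Auxiliary results

**Lemma 8.** *Let $\theta$ be obtained from $z$ by the pruning rule of Step 3. Then $\deg\theta\le d$, and*
$$\|\theta-\theta^*\|_\infty\le2\|z-\theta^*\|_\infty,\qquad\|\theta-\theta^*\|_2\le(1+\sqrt{dk})\|z-\theta^*\|_2.$$

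*Proof.* The degree bound is immediate. Pruning can increase the error only at a discarded term $a$ with $\theta_a^*\ne0$. At some qubit of $a$, there are $d$ terms ranked above $a$, and one of them, $b$, has $\theta_b^*=0$. Hence
$$|\theta_a^*|\le|z_a-\theta_a^*|+|z_b-\theta_b^*|.$$
Each $b$ is used in this way by at most $dk$ terms $a$. ∎

**Lemma 9.** *Let $Y$ be one of $F_j$, $G_{jj'}$, $\partial_aQ_j$ or $P_a\varphi(L)P_b$. From one copy of a state $\omega$, and in time $\mathrm{poly}(p,1/\zeta)$, one can produce a real number bounded by $\mathrm{poly}(p)$ whose mean is within $\zeta$ of $\operatorname{Re}\operatorname{tr}\omega Y$.*

*Proof.* A block encoding of $Y$ with normalization $b$ is a unitary circuit whose top left block is $Y/b$. We use three facts from [19].

- The unitary $e^{\mathrm itH_\theta}$ can be implemented to error $\zeta$ in time $\mathrm{poly}(p,|t|,1/\zeta)$.
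- Block encodings are closed under products and linear combinations. The normalizations multiply for products, and add with absolute weights for linear combinations.
- If $Y\succeq I$ has a block encoding with normalization $b$, then $Y^{-1}$ has one with error $\zeta$ and normalization $O(1)$, using $\mathrm{poly}(b,1/\zeta)$ calls.

The operators $A_j$, $\partial_aA_j$ and $\varphi(L)P_b$ are integrals of products of time-evolved Paulis, against explicit weights with Gaussian decay. Truncating and discretizing these integrals gives block encodings with bounded normalization. We can then encode $Q_j$, $I+Z_M/s^2$, $R$ and $Y$ with normalization $\mathrm{poly}(p)$. The outcome of a Hadamard test, multiplied by the normalization, is the required number. ∎

Taking $\omega$ maximally mixed gives the entries of $\Sigma$ without using any data.

### D.5 Proof of Corollary 4

Each mistake counted in (a) contributes at least $\lambda^2/4$ to $\|\widehat\theta-\theta^*\|_2^2$, which proves (a).

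For (b), we use the high-temperature expansion of [7, Section 4]. It gives $\beta_c(k,d)>0$ such that, on any fixed set of terms of degree at most $2d$, the Hessian of $\log\operatorname{tr}e^{-H_\theta}$ has operator norm at most $2$ whenever $\|\theta\|_\infty\le\beta_c$. The relative entropy between $\rho_{\widehat\theta}$ and $\rho^*$ is a Bregman divergence of this function, so it is at most $\|\widehat\theta-\theta^*\|_2^2$. Pinsker's inequality completes the proof. ∎
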